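\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Pr}{\mathsf{Pr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\hn}[1]{\|#1\|_{\mathcal H}}

\title{On Sharp Concentration for Products of Markov-Dependent Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be bounded random $d\times d$ matrices with common mean $\mu$. When they are independent, the product
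\[
\prod_{k=1}^n\Big(I+\frac{X_k}{n}\Big)
\]
lies within $O(\sqrt{\log(d/\delta)/n})$ of $e^\mu$ with probability $1-\delta$, by theorems of Kathuria, Mukherjee and Srivastava and of Huang, Niles-Weed, Tropp and Ward. We extend this to matrices sampled along any Markov chain with spectral gap $1-\lambda$, and we find the optimal leading constant. To first order the deviation is at most
\[
e^{\|\mu\|}\Big(\sigma\sqrt{\frac{2\ell}{N}}+\frac{b\ell}{2N}\Big),\qquad N=\frac{1-\lambda}{1+\lambda}\,n,\qquad \ell=\log\frac{280r}{\delta},
\]
where $\sigma^2$ is the matrix variance, $b$ bounds the noise, and $r\le d$ is the intrinsic dimension. Neither the $\sqrt2$ nor the $1/2$ can be lowered. The proof passes to the Frobenius norm by complex interpolation, estimates a transfer operator without reference to the dimension, and reads the deviation off the norms of two block matrix products.
\end{abstract}

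\section{Setup}

Let $X_1,\ldots,X_n\in\C^{d\times d}$ be random matrices with $\E X_k=\mu$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the operator, Frobenius and Schatten norms. If the $X_k$ are independent and bounded, with matrix variance $\sigma^2$, the matrix Bernstein inequality \cite{Tro15} bounds the deviation of their average by a quantity with leading term $\sigma\sqrt{2\log(2d/\delta)/n}$. The constant is optimal, and $d$ can be replaced by an intrinsic dimension \cite{Min17}. We seek a bound of the same precision, without assuming independence, for
\[
f=f(X_1,\ldots,X_n)=\Big(I+\frac{X_1}{n}\Big)\cdots\Big(I+\frac{X_n}{n}\Big).
\]
In the absence of noise, $f$ differs from $e^\mu$ by a lower-order term.

\begin{lemma}\label{lem:bias}
$\|(I+\mu/n)^n-e^\mu\|\le e^{\|\mu\|}\|\mu\|^2/(2n)$.
\end{lemma}
\begin{proof}
The function $e^x-(1+x/n)^n$ has nonnegative Taylor coefficients, so its value at $x=\|\mu\|$ bounds the left side. For $x\ge0$ we have $(1+x/n)^n\ge e^{x-x^2/(2n)}\ge e^x(1-x^2/(2n))$.
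\end{proof}

Henriksen and Ward \cite{HW20} gave a concentration bound for $f$ containing extra powers of $\log n$. These were removed in two simultaneous papers.

\begin{theorem}[\cite{KMS20}]\label{thm:kms}
If the $X_k$ are i.i.d.\ and $\|X_k\|\le L$, then with probability at least $1-\delta$,
\[
\|f-e^\mu\|\le O(Le^L)\sqrt{\log(2d/\delta)/n}.
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem I]{HNTW22}}]\label{thm:hntw}
If the $X_k$ are independent and $\|X_k-\mu\|\le b$, then for $0\le t\le e$,
\[
\Pr\big[\|f-(I+\mu/n)^n\|\ge te^{\|\mu\|}\big]\le(d+e)\exp\Big(-\frac{nt^2}{2e^2b^2}\Big).
\]
\end{theorem}

The first proof uses the matrix Freedman inequality and the second uses uniform smoothness of Schatten norms. Both need $X_k-\mu$ to be centered given the past. This fails for samples from a Markov chain, where even the identity $\E f=(I+\mu/n)^n$ is lost.

Throughout, $\xi_1,\ldots,\xi_n$ is a Markov chain on a general state space, and $\lambda\in[0,1)$ satisfies
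\begin{equation}\label{eq:gap}
\Var\big(\E[g(\xi_{k+1})\mid\xi_k]\big)\le\lambda^2\Var\big(g(\xi_{k+1})\big)
\end{equation}
for all $k<n$ and all square-integrable $g$. For a stationary chain this says that the absolute spectral gap is at least $1-\lambda$. We assume neither stationarity nor reversibility, and $\lambda=0$ is the independent case. Put
\[
\alpha=\frac{1+\lambda}{1-\lambda},\qquad N=\frac n\alpha .
\]
For $b,\sigma>0$ and $r\ge1$, call $E_1,\ldots,E_n\in\C^{d\times d}$ a \emph{$(b,\sigma,r)$-noise} if each $E_k$ is a function of $\xi_k$ and
\[
\E E_k=0,\qquad\|E_k\|\le b,\qquad\max\{\|\E E_kE_k^*\|,\|\E E_k^*E_k\|\}\le\sigma^2,\qquad\E\|E_k\|_F^2\le r\sigma^2 .
\]
The last condition always holds with $r=d$. For $\ell>0$ define
\begin{equation}\label{eq:s}
s=\sigma\sqrt{\frac{2\ell}{N}}+\frac{b\ell}{2N}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $(X_k-\mu)_{k\le n}$ is a $(b,\sigma,r)$-noise and that $\ell\ge2+2s$. Then
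\begin{equation}\label{eq:main}
\Pr\Big[\|f-(I+\mu/n)^n\|>e^{\|\mu\|}\big(s+3s^2e^s\big)\Big]\le\min\{5d,\,280r\}\,e^{-\ell}.
\end{equation}
In particular, let $\delta\in(0,1)$ and $\ell=\log(280r/\delta)$. If $s\le1$, then with probability at least $1-\delta$,
\[
\|f-e^\mu\|\le e^{\|\mu\|}\Big(s+9s^2+\frac{\|\mu\|^2}{2n}\Big).
\]
\end{theorem}

Thus dependence only changes the sample size from $n$ to $N$. Already for independent matrices, the leading term $e\,b\sqrt{2\ell/n}$ of Theorem \ref{thm:hntw} improves to $\sigma\sqrt{2\ell/n}$, and $\ell$ no longer involves $d$. Section \ref{sec:lower} shows that the constant in the first term of $s$ is optimal for every $\lambda$. It also shows that $s+3s^2e^s$ cannot be replaced by anything below $e^s-1$, whatever the ratio of the two terms of $s$. These two functions have ratio tending to $1$ as $s\to0$, and so do their logarithms as $s\to\infty$. We do not claim that the coefficient of $s^2$ or the numbers $5$ and $280$ are optimal.

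Theorem \ref{thm:kms} follows, now for Markov chains and with $N$ in place of $n$. Indeed, take $\sigma=L$, $b=2L$, $r=d$ and $\ell=\log(280d/\delta)$, and let $x=\sqrt{\ell/N}$. If $x\le1$ and $Lx\le1/3$, then $s\le3Lx\le1$ and we get $\|f-e^\mu\|=O(Le^Lx)$. Otherwise the deterministic estimate $\|f-e^\mu\|\le2(e^L-1)\le6Le^Lx$ suffices. For instance, independent uniform samples from a list of matrices may be replaced by a walk on a constant-degree expander, which uses $O(1)$ random bits for each factor after the first.

\begin{remark}[Related Work]
Products with Markovian noise are studied in \cite{DMNSW21,DMNS22}, which prove exponential decay of the moments of the norm when the mean is stable, and in the analysis of Oja's algorithm in \cite{KS23}. The drift and uniform ergodicity hypotheses of \cite{DMNSW21,DMNS22} are different from \eqref{eq:gap}. We know of no earlier deviation bound for products under \eqref{eq:gap} alone.

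Our method is closest to work on \emph{sums}. Garg, Lee, Song and Srivastava \cite{GLSS18} brought the interpolation technique of Sutter, Berta and Tomamichel \cite{SBT17} to expander walks. Neeman, Shi and Ward \cite{NSW24} combined it with the Le\'on--Perron operator of \cite{LP04,Mia14,FJS21}. Kachaiev \cite{Kac26} shortened their Hoeffding argument, and reports a sharp matrix Hoeffding inequality due to Song. From this line of work we borrow the reduction to the Frobenius norm and the factorization \eqref{eq:transfer}; inequality \eqref{eq:resolvent} is a variant of the resolvent bound in \cite{Kac26}. The use of $e^x-1-x$ to reach an intrinsic dimension comes from \cite{HKZ11,Min17}. What we add is the treatment of general non-Hermitian factors, the dimension-free estimate \eqref{eq:frob2}, and the passage from growth to deviation with no loss in the leading constant.
\end{remark}

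\section{Matrix Concentration via Complex Interpolation}

Most of the work goes into a bound on the norm of a product. We will then apply it to two block matrices whose norms record the deviation of $f$.

\begin{proposition}\label{prop:growth}
Let $A_1,\ldots,A_n\in\C^{d\times d}$ be deterministic with $\|A_k\|\le1$, and let $(E_k)$ be a $(b,\sigma,r)$-noise. If $\ell\ge2s$, then
\[
\Pr\bigg[\Big\|\prod_{k=1}^n\Big(A_k+\frac{E_k}{n}\Big)\Big\|>e^s\bigg]\le\min\{d,\,70r\}\,e^{-\ell}.
\]
\end{proposition}

Let $h(x)=e^x-1-x$. The chain will enter through the increasing function
\begin{equation}\label{eq:phi}
\varphi(x)=\frac{(1-\lambda)(x-1)}{1-\lambda x}=(1-\lambda)^2\sum_{j\ge1}\lambda^{j-1}(x^j-1),\qquad x\ge0,\quad\lambda x<1 .
\end{equation}
With $r$ fixed, call a deterministic Hermitian matrix $M$ \emph{$\gamma$-small} if $M\preceq K$ for some $K\succeq0$ with $\|K\|\le\gamma$ and $\tr K\le r\gamma$. If $M_j$ is $\gamma_j$-small and $w_j\ge0$, then $\sum w_jM_j$ is $(\sum w_j\gamma_j)$-small whenever both sums converge. We begin with a single factor.

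\begin{lemma}\label{lem:factor}
Let $Y=U+\Delta$, where $U$ is a deterministic unitary, $\E\Delta=0$ and $\|\Delta\|\le\beta$ with $\beta>0$. Suppose that $\E\Delta^*\Delta$ and $\E\Delta\Delta^*$ are $\nu$-small. Let $p\ge2$ satisfy $\alpha\beta p<2$, and put
\[
\gamma=\frac{\alpha\nu p^2}{2-\alpha\beta p}.
\]
Then $\beta<1$ and $\lambda(1+\beta)^p<1$. The matrices $\E\varphi((Y^*Y)^{p/2})$ and $\E\varphi((YY^*)^{p/2})$ are $\gamma$-small, and $\E\log|\det Y|^p\ge-r\gamma/2$.
\end{lemma}

\begin{proof}
Let $W=U^*\Delta$. The matrices $V_1=\E W^*W$ and $V_2=\E WW^*$ are $\nu$-small. Write $Y^*Y=I+2H$, so that $2H=(I+W^*)W+W^*$. Then $\E H=V_1/2$, and the spectrum of $H$ lies in $[-1/2,\,\beta+\beta^2/2]$. For a vector $w$, Cauchy--Schwarz gives
\[
4\|Hw\|^2\le\big((1+\beta)\|Ww\|+\|W^*w\|\big)^2\le(2+\beta)\big((1+\beta)\|Ww\|^2+\|W^*w\|^2\big).
\]
Hence $\E H^2$ is $(1+\beta/2)^2\nu$-small.

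For $q\ge2$, let $c_q\ge0$ be the supremum over $[-1/2,\,\beta+\beta^2/2]$ of
\[
\frac{(1+2x)^{q/2}-1-qx}{x^2}=q(q-2)\int_0^1(1-t)(1+2tx)^{q/2-2}\,dt .
\]
Then $(Y^*Y)^{q/2}\preceq I+qH+c_qH^2$. So $\E(Y^*Y)^{q/2}-I$ is $a_q\nu$-small, where $a_q=q/2+c_q(1+\beta/2)^2$. We claim that $a_q\le h(q\beta)/\beta^2$. If $q\ge4$, the supremum is attained at the right endpoint, and
\[
a_q=\frac{(1+\beta)^q-1-q\beta}{\beta^2}\le\frac{h(q\beta)}{\beta^2}.
\]
If $2\le q\le4$, it is attained at the left endpoint, so $c_q=2(q-2)$. Comparing coefficients of $\beta$,
\[
a_q=\Big(\frac{5q}2-4\Big)+2(q-2)\beta+\frac{q-2}{2}\beta^2\le\frac{q^2}{2}+\frac{q^3}{6}\beta+\frac{q^4}{24}\beta^2\le\frac{h(q\beta)}{\beta^2},
\]
where we used $q^2\ge5q-8$ and $q^3\ge12(q-2)$. This proves the claim.

Now let $y=p\beta<2/\alpha$. We have $(1+\beta)^p\le e^y\le\frac{2+y}{2-y}$ and $\lambda\frac{2+y}{2-y}<1$. Also $\beta<1$, because $\alpha p\ge2$. By \eqref{eq:phi} and the claim with $q=jp$, the matrix $\E\varphi((Y^*Y)^{p/2})$ is small with parameter
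\[
\frac{\nu}{\beta^2}(1-\lambda)^2\sum_{j\ge1}\lambda^{j-1}h(jy)=\frac{\nu}{\beta^2}\big(\varphi(e^y)-y\big)\le\frac{\nu}{\beta^2}\Big(\frac{2y}{2-\alpha y}-y\Big)=\gamma .
\]
Replacing $Y$ by $Y^*$ handles $YY^*$.

Finally, $\log|\det Y|=\operatorname{Re}\sum_{j\ge1}(-1)^{j-1}\tr(W^j)/j$. The first term has mean zero, and $|\tr W^j|\le\beta^{j-2}\|W\|_F^2$ for $j\ge2$. Thus $\E\log|\det Y|\ge-r\nu/(2(1-\beta))$. Since $\alpha p\ge2$, we have $\gamma\ge p\nu/(1-\beta)$, which gives the last assertion.
\end{proof}

Next we multiply such factors along the chain and measure the product in the Frobenius norm.

\begin{lemma}\label{lem:frob}
Let $B_k\in\C^{D\times D}$ be a function of $\xi_k$, with $B_k$ and $B_k^{-1}$ bounded and $\lambda\operatorname{ess\,sup}\|B_k\|^2<1$. Let $0<\gamma\le1$. Suppose that for each $k$ the matrices $\E\varphi(B_k^*B_k)$ and $\E\varphi(B_kB_k^*)$ are $\gamma$-small and $\E\log|\det B_k|^2\ge-r\gamma/2$. Put $G=B_1\cdots B_n$. Then for every isometry $J:\C^d\to\C^D$,
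\begin{align}
\E\|J^*GJ\|_F^2&\le d\,e^{n\gamma},\label{eq:frob1}\\
\E\big[\|G\|_F^2-D-\log|\det G|^2\big]&\le60\,r\,e^{n\gamma}.\label{eq:frob2}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal H_k$ be the Hilbert space of square-integrable $D\times D$ matrix functions of $\xi_k$, with inner product $\langle u,v\rangle=\E\tr u^*v$ and norm $\hn{\cdot}$. Write $\bar v=\E v$, and on each $\mathcal H_k$ define the self-adjoint operator
\[
Sv=\bar v+\sqrt\lambda\,(v-\bar v).
\]
Let $P_k:\mathcal H_{k+1}\to\mathcal H_k$ be conditional expectation given $\xi_k$. Define $C_kv=\bar v+\lambda^{-1}P_k(v-\bar v)$ if $\lambda>0$, and $C_kv=\bar v$ if $\lambda=0$. Applying \eqref{eq:gap} to each entry shows that $C_k$ is a contraction and $P_k=SC_kS$. Both $S$ and $C_k$ fix constants and preserve means. Put $T_kv=S(B_k(Sv)B_k^*)$. By the Markov property, for a deterministic Hermitian matrix $Q$,
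\begin{equation}\label{eq:transfer}
\E\tr(QGQG^*)=\langle Q,\,T_1C_1T_2\cdots C_{n-1}T_nQ\rangle .
\end{equation}

\emph{One step.} For $m\ge0$ with $\lambda m<1$ and $x,y\in\C$, Cauchy--Schwarz gives
\[
m|x+\sqrt\lambda\,y|^2\le\frac{m}{1-\lambda m}|x|^2+|y|^2 .
\]
Write $Sv=(1-\lambda)\bar v+\sqrt\lambda\,w$, where $w=\sqrt\lambda\,\bar v+(v-\bar v)$ satisfies $\hn w^2=\hn v^2-(1-\lambda)\|\bar v\|_F^2$. Apply the scalar inequality entrywise in an eigenbasis of $B_k^*B_k$, and take expectations. Since $(1-\lambda)^2\frac{m}{1-\lambda m}-(1-\lambda)=\varphi(m)$, we obtain
\begin{equation}\label{eq:resolvent}
\hn{B_k(Sv)}^2\le\hn v^2+\tr\big(\bar v^*\,\E[\varphi(B_k^*B_k)]\,\bar v\big).
\end{equation}
The same holds with $B_k^*$ in place of $B_k$. Let $K,K'\succeq0$ witness the smallness of $\E\varphi(B_k^*B_k)$ and $\E\varphi(B_kB_k^*)$ respectively. Define positive definite operators on $\mathcal H_k$ by $\Lambda v=v+K\bar v$ and $\Lambda'g=g+\bar gK'$. As $\langle g,T_kv\rangle=\langle(Sg)B_k,\,B_k(Sv)\rangle$, Cauchy--Schwarz and \eqref{eq:resolvent} yield
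\begin{equation}\label{eq:bilinear}
|\langle g,T_kv\rangle|^2\le\langle g,\Lambda'g\rangle\,\langle v,\Lambda v\rangle .
\end{equation}
In particular $\|T_k\|\le\rho:=1+\gamma$. Taking $Q=JJ^*$ in \eqref{eq:transfer} proves \eqref{eq:frob1}.

For \eqref{eq:frob2} we need an additive form of this estimate. Let $u=T_kv$ and $R=K'(I+K')^{-1}$, so that $\|R\|\le\gamma/\rho$ and $\tr R\le r\gamma$. Choosing $g=(\Lambda')^{-1}u=u-\bar uR$ in \eqref{eq:bilinear} gives $\langle u,(\Lambda')^{-1}u\rangle\le\langle v,\Lambda v\rangle$. Therefore
\begin{align}
\hn u^2-\hn v^2&\le\|\bar uR^{1/2}\|_F^2+\|K^{1/2}\bar v\|_F^2\notag\\
&\le\gamma\Big(\sqrt r+\frac{\|\bar u-I\|_F}{\sqrt\rho}\Big)^2+\gamma\big(\sqrt r+\|\bar v-I\|_F\big)^2.\label{eq:increment}
\end{align}

\emph{Iteration.} Let $u_0=I$, $u_1=T_nI$, and $u_j=T_{n-j+1}C_{n-j+1}u_{j-1}$ for $2\le j\le n$. Then $\bar u_j=\E G_jG_j^*$, where $G_j=B_{n-j+1}\cdots B_n$. From $x-1\ge\log x$ we get
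\[
\tr(\bar u_j-I)\ge\E\log|\det G_j|^2\ge-jr\gamma/2,
\]
and hence
\[
\|\bar u_j-I\|_F^2=\|\bar u_j\|_F^2-D-2\tr(\bar u_j-I)\le\hn{u_j}^2-D+jr\gamma .
\]
Write the right side as $r(z_j^2-2)$ with $z_j\ge\sqrt2$; in particular $z_0=\sqrt2$. The $C_k$ are contractions that preserve means, so \eqref{eq:increment} gives
\begin{align*}
z_j^2-z_{j-1}^2&\le\gamma\Big[1+\Big(1+\sqrt{(z_j^2-2)/\rho}\Big)^2+\Big(1+\sqrt{z_{j-1}^2-2}\Big)^2\Big]\\
&\le\gamma\Big[\frac{z_j^2}{\rho}+\frac{2z_j}{\sqrt\rho}+z_{j-1}^2+2z_{j-1}\Big],
\end{align*}
where the second line uses $\rho\le2$. With $t=z_j/\sqrt\rho$, this reads
\[
t^2-2\gamma t\le\rho z_{j-1}^2+2\gamma z_{j-1}\le\big(\sqrt\rho\,z_{j-1}+\gamma/\sqrt\rho\big)^2 .
\]
It follows that $t\le\sqrt\rho\,z_{j-1}+\gamma/\sqrt\rho+2\gamma$, so $z_j\le\rho z_{j-1}+4\gamma$. Equivalently, $z_j+4\le\rho(z_{j-1}+4)$. Since $(4+\sqrt2)^2<30$, we conclude that
\begin{equation}\label{eq:half}
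\hn{u_j}^2\le D-jr\gamma+30r\rho^{2j}.
\end{equation}

\emph{Joining two halves.} Suppose first that $n=2m$, and let $u'_m=T_m^*C_{m-1}^*\cdots C_1^*T_1^*I$. The reversed chain has transition operators $P_k^*$, so it also satisfies \eqref{eq:gap}. Moreover $T_k^*v=S(B_k^*(Sv)B_k)$. Thus $u_m'$ is the vector $u_m$ built from the reversed chain and the matrices $B_k^*$, and it obeys \eqref{eq:half} with $j=m$. By \eqref{eq:transfer},
\[
\E\|G\|_F^2=\langle u_m',C_mu_m\rangle\le D-mr\gamma+30r\rho^n .
\]
Adding $-\E\log|\det G|^2\le mr\gamma$ bounds the left side of \eqref{eq:frob2} by $30r\rho^n$. If $n$ is odd, append a constant state $\xi_{n+1}$ and the matrix $B_{n+1}=I$. This costs a factor $\rho\le2$.
\end{proof}

To return from the Frobenius norm to the operator norm we use Stein--Hirschman interpolation. The next statement is \cite[Theorem 3.1]{SBT17} with $p_0=\infty$, $p_1=2$ and $\theta=2/p$, followed by Jensen's inequality.

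\begin{theorem}\label{thm:interp}
For each $p>2$ there is a probability measure $\omega_p$ on $\mathbb R$ with the following property. Let $G$ be a bounded continuous matrix function on the strip $0\le\operatorname{Re}z\le1$, holomorphic in its interior, with $\|G(it)\|\le1$ for all real $t$. Then
\[
\|G(2/p)\|_p^p\le\int\|G(1+it)\|_F^2\,d\omega_p(t).
\]
\end{theorem}

\begin{proof}[Proof of Proposition \ref{prop:growth}]
Call the product $Z$. Since $\|Z\|\le e^b$, we may assume $s<b$. Put $\beta=b/n$ and $\nu=\sigma^2/n^2$, and define $p$ by
\[
\frac1p=\frac{b}{2N}+\frac{\sigma}{\sqrt{2N\ell}} .
\]
Then $\alpha\beta p=bp/N<2$ and $p>\ell/s\ge2$. The number $\gamma$ of Lemma \ref{lem:factor} satisfies
\begin{equation}\label{eq:choice}
n\gamma=p\sigma\sqrt{\frac{\ell}{2N}},\qquad ps=n\gamma+\ell,\qquad\gamma\le\frac{ps}{2n}\le\frac sb<1 .
\end{equation}

We first make the means unitary, using Halmos's dilation \cite{Hal50}. Take $n+1$ copies of $\C^d$, numbered $0,\ldots,n$. Let $D=(n+1)d$, and let $J$ be the inclusion of copy $0$. Let $U_k$ be the unitary that acts on copies $0$ and $k$ as
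\[
\begin{pmatrix}A_k&(I-A_kA_k^*)^{1/2}\\(I-A_k^*A_k)^{1/2}&-A_k^*\end{pmatrix}
\]
and as the identity on the other copies. Put $Y_k=U_k+JE_kJ^*/n$ and $\widetilde Z=Y_1\cdots Y_n$. A vector that $Y_k$ sends into copy $k$ is fixed by all the other factors, so $J^*\widetilde ZJ=Z$. Lemma \ref{lem:factor} applies to each $Y_k$.

Take polar decompositions $Y_k=O_k|Y_k|$, with $|Y_k|=(Y_k^*Y_k)^{1/2}\succeq(1-\beta)I$, and define
\[
G(z)=\prod_{k=1}^nO_k|Y_k|^{pz/2}.
\]
This function is entire and bounded on the strip. It is unitary on the imaginary axis, and $G(2/p)=\widetilde Z$. At $z=1+it$ its $k$th factor $B_k$ is a function of $\xi_k$ with
\[
B_k^*B_k=(Y_k^*Y_k)^{p/2},\qquad B_kB_k^*=(Y_kY_k^*)^{p/2},\qquad|\det B_k|^2=|\det Y_k|^p .
\]
So Lemma \ref{lem:factor} supplies the hypotheses of Lemma \ref{lem:frob} for every $t$.

Theorem \ref{thm:interp} applied to $J^*G(z)J$, together with \eqref{eq:frob1}, gives $\E\|Z\|_p^p\le de^{n\gamma}$. By Markov's inequality and \eqref{eq:choice}, $\Pr[\|Z\|>e^s]\le de^{-\ell}$.

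For the other bound we may assume $\ell\ge4$, since otherwise $70re^{-\ell}>1$. Let $\tau_1,\ldots,\tau_D$ be the singular values of $\widetilde Z$. Theorem \ref{thm:interp} applied to $G(z)$, together with \eqref{eq:frob2}, gives
\[
\E\sum_{i=1}^Dh(p\log\tau_i)=\E\big[\|\widetilde Z\|_p^p-D-\log|\det\widetilde Z|^p\big]\le60re^{n\gamma}.
\]
All terms of the sum are nonnegative. If $\|Z\|>e^s$, one of them exceeds $h(ps)$, and $h(ps)\ge0.9e^{ps}$ because $ps\ge4$. Markov's inequality and \eqref{eq:choice} now give $\Pr[\|Z\|>e^s]\le70re^{-\ell}$.
\end{proof}

A bound on the norm of $f$ does not control its deviation: for example, $f$ might be a rotation. We therefore expand $f$ in powers of the noise and bound the linear term and the remainder by separate auxiliary products. Extracting terms of such an expansion from a block triangular matrix is a classical device \cite{VL78}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
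Let $a=e^{\|\mu\|/n}\ge1$, $A=(I+\mu/n)/a$ and $E_k=(X_k-\mu)/a$. Then $\|A\|\le1$ and $(E_k)$ is a $(b,\sigma,r)$-noise. Define matrices $Z_j$ by the polynomial identity
\[
\prod_{k=1}^n\Big(A+\frac{xE_k}{n}\Big)=\sum_{j=0}^nx^jZ_j,\qquad\text{so that}\qquad f-(I+\mu/n)^n=e^{\|\mu\|}\Big(Z_1+\sum_{j\ge2}Z_j\Big).
\]

\emph{The linear term.} We have $Z_1=\frac1n\sum_kF_k$ with $F_k=A^{k-1}E_kA^{n-k}$. Let
\[
H_k=\begin{pmatrix}0&F_k\\F_k^*&0\end{pmatrix}.
\]
For $\kappa>0$, the matrices $\kappa H_k$ form a $(\kappa b,\kappa\sigma,2r)$-noise in dimension $2d$. For this noise \eqref{eq:s} equals $\kappa s$. Proposition \ref{prop:growth} shows that, for $\kappa\le1$,
\[
\Pr\bigg[\Big\|\prod_{k=1}^n\Big(I+\frac{\kappa H_k}{n}\Big)\Big\|>e^{\kappa s}\bigg]\le\min\{2d,140r\}e^{-\ell}.
\]
As $\kappa\downarrow0$ the norm on the left is $1+\kappa\|Z_1\|+O(\kappa^2)$. If $\|Z_1\|>s$, it therefore exceeds $e^{\kappa s}$ for all small $\kappa$. By Fatou's lemma,
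\begin{equation}\label{eq:linear}
\Pr[\|Z_1\|>s]\le\min\{2d,140r\}e^{-\ell}.
\end{equation}

\emph{The remainder.} This time we amplify the noise. Let $\kappa=1+1/s$ and
\[
\Gamma=\begin{pmatrix}0&\kappa&0\\0&0&\sqrt{\kappa^2-1}\\0&0&1\end{pmatrix}.
\]
Since $\Gamma^*\Gamma=\operatorname{diag}(0,\kappa^2,\kappa^2)$, the matrices $\Gamma\otimes E_k$ form a $(\kappa b,\kappa\sigma,2r)$-noise in dimension $3d$. We have
\[
\prod_{k=1}^n\Big(I_3\otimes A+\frac{\Gamma\otimes E_k}{n}\Big)=\sum_{j=0}^n\Gamma^j\otimes Z_j .
\]
The $(1,3)$ entry of $\Gamma^j$ vanishes for $j\le1$, and equals $\kappa\sqrt{\kappa^2-1}\ge s^{-2}$ for every $j\ge2$. So this product has norm at least $s^{-2}\|\sum_{j\ge2}Z_j\|$. Because $2\kappa s=2+2s\le\ell$, Proposition \ref{prop:growth} applies and gives
\begin{equation}\label{eq:remainder}
\Pr\bigg[\Big\|\sum_{j\ge2}Z_j\Big\|>s^2e^{1+s}\bigg]\le\min\{3d,140r\}e^{-\ell}.
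\end{equation}

A union bound over \eqref{eq:linear} and \eqref{eq:remainder} proves \eqref{eq:main}. If $\ell=\log(280r/\delta)$ and $s\le1$, then $\ell\ge4\ge2+2s$ and $3e^s\le9$. Lemma \ref{lem:bias} then gives the second assertion.
\end{proof}

\begin{remark}[Contracting Means]
The proof works with any positive $a\ge\|I+\mu/n\|$. It gives \eqref{eq:main} with $a^n$ in place of $e^{\|\mu\|}$, and with $s/a$ in place of $s$ in both the hypothesis and the conclusion. So when $I+\mu/n$ is a strict contraction, the bound gains the factor $\|I+\mu/n\|^n$.
\end{remark}

\section{Lower Bound}\label{sec:lower}

Diagonal matrices with mean $\mu=mI$, for any fixed $m\ge0$, show that Theorem \ref{thm:main} is sharp in the sense described above.

First fix $\lambda\in[0,1)$ and $\sigma>0$. Let the coordinates of $\xi_k\in\{\pm1\}^d$ be independent stationary chains, each of which changes sign with probability $(1-\lambda)/2$ at every step. The transition operator is self-adjoint, and its eigenvalues on centered functions are positive integer powers of $\lambda$. Hence \eqref{eq:gap} holds. Take $X_k=mI+\sigma\operatorname{diag}(\xi_k)$, so that $b=\sigma$ and $r=d$. Then
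\[
\log f_{ii}=m+\frac\sigma n\sum_{k=1}^n\xi_k(i)+O(1/n).
\]
Each coordinate satisfies the central limit theorem with variance $\sum_{j\in\mathbb Z}\lambda^{|j|}=\alpha$. So as $n\to\infty$,
\[
\sqrt N\,e^{-m}\|f-e^\mu\|\ \longrightarrow\ \sigma\max_{i\le d}|g_i|
\]
in distribution, where the $g_i$ are independent standard Gaussians. For $\delta\le1/2$, the $(1-\delta)$-quantile of the limit is $(1+o(1))\sigma\sqrt{2\log(d/\delta)}$ as $d/\delta\to\infty$. Thus for no $\lambda$ and no value of $\|\mu\|$ can the term $e^{\|\mu\|}\sigma\sqrt{2\ell/N}$ be multiplied by a constant smaller than $1$.

Chains with $\lambda$ close to $1$ force both terms of $s$ at once.

\begin{proposition}\label{prop:lower}
Fix $m\ge0$, $s_1,s_2>0$ and $0<t<s_1+s_2$. There is $\varepsilon>0$ such that the following holds for all large integers $\ell$ and all $d$. There are instances of Theorem \ref{thm:main} with arbitrarily large $n$ in which $\mu=mI$, $r=d$, $\sigma\sqrt{2\ell/N}=s_1$, $b\ell/(2N)=s_2$, and
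\[
\Pr\big[\|f-e^\mu\|>e^m(e^t-1)\big]\ge\tfrac12\min\big\{1,\,d\,e^{-(1-\varepsilon)\ell}\big\}.
\]
The same holds with $(I+\mu/n)^n$ in place of $e^\mu$.
\end{proposition}

\begin{proof}
Start with $d=1$. Put $c=s_2/\ell$ and $\eta=\ell s_1^2/(4s_2^2)$. For a large integer $N$ set
\[
n=N^2,\qquad\lambda=\frac{N-1}{N+1},\qquad q=\frac{\eta}{2N},\qquad b=2cN,\qquad\sigma^2=b^2q .
\]
Then $n/\alpha=N$, and the two terms of $s$ are $s_1$ and $s_2$. Let $\xi_k\in\{0,1\}$ be the stationary chain that keeps its state with probability $\lambda$ and otherwise draws a fresh Bernoulli$(q)$ variable. It satisfies \eqref{eq:gap}. With $X_k=m+b(\xi_k-q)$, the sequence $X_k-m$ is a $(b,\sigma,1)$-noise.

Let $N\to\infty$ with $\ell$ fixed. The chain starts at $0$ with probability tending to $1$. At each step it moves from $0$ to $1$ with probability $(1+o(1))\eta/n$, and from $1$ to $0$ with probability $(1+o(1))2/N$. So the number of visits to $1$ is asymptotically Poisson$(\eta)$, and the lengths of the visits, multiplied by $2/N$, are asymptotically independent standard exponentials. Consequently
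\[
\frac1n\sum_{k=1}^n(X_k-m)=\frac{2c}{N}\sum_{k=1}^n\xi_k-c\eta
\]
converges in distribution to a centered compound Poisson variable $\Theta$, with intensity $\eta$ and exponential jumps of mean $c$. Also $\max_k|X_k|/n\to0$, while $\sum_k|X_k|/n$ has bounded expectation. Hence $\log f$ converges in distribution to $m+\Theta$.

For $\theta<1/s_2$,
\[
\log\E e^{\ell\theta\Theta}=\frac{\eta(c\ell\theta)^2}{1-c\ell\theta}=\ell\,\psi(\theta),\qquad\psi(\theta)=\frac{s_1^2\theta^2}{4(1-s_2\theta)} .
\]
Thus $\Theta$ is distributed as the average of $\ell$ i.i.d.\ centered compound Poisson variables with cumulant generating function $\psi$. The Legendre transform $\psi^*$ is continuous and strictly increasing on $[0,\infty)$, with inverse $x\mapsto s_1\sqrt x+s_2x$. So $\psi^*(t)<1$. By Cram\'er's theorem there is $\varepsilon>0$ such that $\Pr[\Theta>t]>e^{-(1-\varepsilon)\ell}$ for all large $\ell$. For each such $\ell$ and all large $N$, we obtain $\Pr[f>e^{m+t}]\ge e^{-(1-\varepsilon)\ell}$.

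For general $d$, place $d$ independent copies on the diagonal. As in the first example, the joint chain satisfies \eqref{eq:gap} with the same $\lambda$. The inequality $1-(1-x)^d\ge\frac12\min\{1,dx\}$ bounds from below the probability that some diagonal entry exceeds $e^{m+t}$. Since $(1+m/n)^n\le e^m$, both assertions follow.
\end{proof}

\end{document}
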